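# Neural network approximation on spiral compactifications: one activation function, two, or no finite number

Claude

*Autonomous unpublished manuscript*

## Abstract

Compactify the line by adding a point at $-\infty$ and a circle at $+\infty$, around which the line winds with phase $\varphi(x)$. For logarithmico-exponential phases, this article determines how many Borel activation functions, bounded or not, single hidden layer networks need to approximate uniformly all continuous functions on this space. One is enough if and only if $\varphi$ is asymptotic to a multiple of $x$ or of $\log x$. Exactly two are needed if and only if, up to a bounded term, $\varphi$ is $ce^{\alpha x}$, or $c(x+b)^\alpha$ with $\alpha\ne1$. For all other such phases, no finite set of activation functions has a smaller worst-case error than the zero network. For the radial analogue in $\mathbb R^n$, $n\ge2$, only the logarithmic phases survive. With several hidden layers and a suitable bounded continuous activation function, the radial analogue can be approximated if and only if $\varphi(x)=P(x^2)+O(\log x)$ for a polynomial $P$.

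*Keywords:* Activation functions; Compactification; Uniform approximation; Lower bounds

## 1. Introduction

Single hidden layer feedforward (SLFF) networks based on a sigmoid approximate, uniformly on the whole line, every continuous function with finite limits at $\pm\infty$ (Chen et al., 1995). Stinchcombe (1999) treated this as a possibility theorem for the two-point compactification and characterized the activation functions for which it holds. To reach other compactifications, he proposed passing the input through a homeomorphism before it enters the network. That changes the architecture. This article asks whether a change of activation function would do instead.

There are reasons to expect that it would. On the line, any single target is a one-unit network with itself as activation function. On a compact interval, one activation function can store a dense sequence of targets. Non-separability, the obstruction with which Stinchcombe's article opens, does not arise for metrizable compactifications.

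Nevertheless, the answer can be negative as soon as one of the two added points is replaced by a circle. It depends on the speed at which the line winds around that circle.

Section 2 treats the line, with phases taken, as everywhere in this article, from Hardy's logarithmico-exponential functions. Theorem 2.1 finds the number of activation functions needed for each phase, and Theorem 2.2 covers several phases at once. In Section 3, Theorems 3.1 and 3.2 show that the classification changes for radial targets in higher dimensions. Theorem 4.1 determines what further hidden layers add when the activation function is bounded and continuous. Section 5 discusses earlier work, and the proofs are collected in Section 6.

## 2. Spirals and SLFF networks in one dimension

### 2.1. Definitions and notation

#### 2.1.1. Phases

An **L-function** is a function on some half-line $(x_0,\infty)$ built from $x$ and real constants by finitely many arithmetic operations, exponentials and logarithms. The class is closed under differentiation and increasing affine substitutions.

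Hardy (1910) proved that every L-function is eventually smooth, monotone, and either zero or of constant sign. In particular, it has a limit in $[-\infty,\infty]$. By l'Hôpital's rule, $\lim u/v=\lim u'/v'$ whenever $u,v$ are L-functions and $|v|\to\infty$. Boundedness of an L-function always refers to large $x$.

**Definition 2.1.** A **phase** is an L-function that tends to $+\infty$.

Only large $x$ will matter, so each phase is modified to be smooth on $\mathbb R$ and constant on $(-\infty,1]$.

#### 2.1.2. Targets

Write $\|f\|$ for the sup norm, $d_\infty$ for the corresponding extended metric, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\vec C^1$ be the space of continuous functions on $\mathbb R$ with finite limits at $\pm\infty$. Let $C_0^n$ be the space of continuous functions on $\mathbb R^n$ that vanish at infinity. Fix a smooth non-decreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.

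For a phase $\varphi$, put
$$C^1_\varphi=\{f+\chi\cdot(F\circ\varphi): f\in\vec C^1,\ F\in C(\mathbb T)\}.$$
These are the functions that extend continuously to the **spiral compactification**, the closure of the curve $x\mapsto(\tanh x,\chi(x)e^{i\varphi(x)})$. The space $C^1_{\varphi_1,\dots,\varphi_d}$ is defined in the same way, with $F\in C(\mathbb T^d)$.

#### 2.1.3. Networks and denseness

An **activation function** is any Borel function $g:\mathbb R\to\mathbb R$. No growth or local boundedness condition is imposed. For a set $G$ of activation functions, let
$$S^n_G=\operatorname{span}\{\mathbf x\mapsto g(w\cdot\mathbf x+b): g\in G,\ w\in\mathbb R^n,\ b\in\mathbb R\},$$
and write $S^n_g$ when $G=\{g\}$. Following Stinchcombe, $S$ is **$d_\infty$-outside dense** for $C$ if $C$ lies in the $d_\infty$-closure of $S$.

**Definition 2.2.** The **worst-case error with $r$ activation functions** for a space $C$ of bounded functions on $\mathbb R^n$ is
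$$E_r(C)=\inf_{|G|\le r}\ \sup_{f\in C,\ \|f\|\le1} d_\infty(f,S^n_G).$$

The activation functions may be tailored to $C$, and neither the weights nor the number of units is restricted. The zero network shows that $E_r(C)\le1$.

### 2.2. Results in one dimension

The characterization is

**Theorem 2.1.** *Let $\varphi$ be a phase.*

*(a) If $\varphi(x)/x$ or $\varphi(x)/\log x$ has a finite positive limit, then $S^1_g$ is $d_\infty$-outside dense for $C^1_\varphi$ for some bounded continuous $g$.*

*(b) Suppose that $\varphi(x)-ce^{\alpha x}$ is bounded for some $c,\alpha>0$, or that $\varphi(x)-c(x+b)^\alpha$ is bounded for some $c,\alpha>0$, $\alpha\neq1$ and $b\in\mathbb R$. Then $S^1_G$ is $d_\infty$-outside dense for $C^1_\varphi$ for some pair $G$ of bounded continuous functions. However, for every single activation function $g$, at least one of $\chi\cos\varphi$ and $\chi\sin\varphi$ is at distance at least $1/\sqrt8$ from $S^1_g$.*

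*(c) In all other cases, $E_r(C^1_\varphi)=1$ for every $r\ge1$.*

Some examples follow.

| Phase | Activation functions needed |
|---|---|
| $\log x,\quad \log x+\log\log x,\quad x,\quad x+\sqrt x$ | one |
| $\sqrt x,\quad x^2,\quad x^2+x,\quad e^x$ | two |
| $\log\log x,\quad(\log x)^2,\quad x\log x,\quad x^3+x,\quad e^{x^2}$ | no finite number |

An increasing change of variable carries any of the spaces $C^1_\varphi$ onto any other. Thus the topology of a compactification does not decide whether SLFF networks can approximate on it. The exact value of $E_1(C^1_\varphi)$ in case (b) is not determined here.

For several phases, the criterion involves their integer combinations.

**Theorem 2.2.** *Let $\varphi_1,\dots,\varphi_d$ be phases. There is an activation function $g$ with $S^1_g$ $d_\infty$-outside dense for $C^1_{\varphi_1,\dots,\varphi_d}$ if and only if, for every unbounded integer combination $\psi$ of the phases, $\psi(x)/x$ or $\psi(x)/\log x$ has a finite non-zero limit. In that case, $g$ can be taken bounded and continuous.*

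For instance, one activation function serves the triple $(x,\sqrt2\,x,\log x)$. None serves the pair $(x,x+\sqrt x)$, although each member falls under Theorem 2.1(a).

## 3. Spirals and SLFF networks in many dimensions

### 3.1. Definitions and notation

For $n\ge2$ and a phase $\varphi$, put
$$C^n_\varphi=\{\mathbf x\mapsto f(\mathbf x)+F(\varphi(|\mathbf x|)): f\in C_0^n,\ F\in C(\mathbb T)\},$$
where $|\cdot|$ is the Euclidean norm. This corresponds to replacing the added point of the one-point compactification by a circle.

### 3.2. Results in two or more dimensions

The linear phases and the phases of Theorem 2.1(b) now lose their special status.

**Theorem 3.1.** *Let $n\ge2$ and let $\varphi$ be a phase. If $\varphi(x)/\log x$ has a finite positive limit, then $S^n_g$ is $d_\infty$-outside dense for $C^n_\varphi$ for some bounded continuous $g$. Otherwise, $E_r(C^n_\varphi)=1$ for every $r\ge1$.*

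Above logarithmic speed, one target defeats all activation functions at once.

**Theorem 3.2.** *If $n\ge2$ and $\varphi$ is a phase with $\varphi(x)/\log x\to\infty$, then $\cos\varphi(|\mathbf x|)$ is at distance $1$ from $S^n_G$ for every set $G$ of activation functions.*

## 4. Networks with many hidden layers

Put $S^n_{g,1}=S^n_g$ and $S^n_{g,k+1}=\operatorname{span}(g\circ S^n_{g,k})$. A second hidden layer supplies products of first-layer units. On the line, this removes the obstructions in Theorem 2.1. In higher dimensions, with bounded activation functions, it removes only some of them.

**Theorem 4.1.** *Let $\varphi$ be a phase. There is a bounded continuous $g$ with $S^1_{g,2}$ $d_\infty$-outside dense for $C^1_\varphi$. For $n\ge2$, the following are equivalent.*

*(i) $\bigcup_kS^n_{g,k}$ is $d_\infty$-outside dense for $C^n_\varphi$ for some bounded continuous $g$.*

*(ii) $S^n_{g,2}$ is $d_\infty$-outside dense for $C^n_\varphi$ for some bounded continuous $g$.*

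*(iii) $\varphi(x)=P(x^2)+O(\log x)$ for some polynomial $P$.*

## 5. Previous literature and present novelty

Uniform approximation on all of $\mathbb R^n$ was studied by Ito (1992), Chen et al. (1995) and Stinchcombe (1999). The closest later work is van Nuland (2024). He approximates $C_0^n$ using continuous, nonpolynomial, asymptotically polynomial activation functions. For continuous activation functions with finite limits, he identifies the closure of the multi-layer networks. When the two limits differ and $n\ge2$, he also separates one hidden layer from two. Wang and Qu (2019) and Neufeld and Schmocker (2024) study non-compact domains in integral and weighted norms.

Those works begin with a class of activation functions and ask what it approximates. Here the compactification is given, and the SLFF lower bounds hold for all Borel activation functions, already in one dimension. I know of no earlier classification of this kind.

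On compact sets, tailored activation functions are very powerful (Maiorov and Pinkus, 1999), and one unit suffices on an interval (Guliyev and Ismailov, 2016). On non-compact domains, nested superpositions are also very powerful (Laczkovich and Ruzsa, 2000; Laczkovich, 2021). Theorem 2.1 shows what happens with neither compactness nor nesting.

Several tools are borrowed.

- Lemma A uses the staircase construction of Chen et al. (1995).
- Lemma B(i) is Tamari's (1954) counting argument for the Ore condition.
- Lemma E is a finite form of the dimension count over amenable groups in Cheeger and Gromov (1986).
- Lemma D is a weighted equidistribution estimate in the spirit of Boshernitzan (1994).
- Spherical means of ridge functions, used in Lemma F, appear in Stinchcombe (1999) and van Nuland (2024).
- Annihilating ridge sums by differences is classical (see Pinkus, 2015).
- The last count in the proof of Theorem 4.1 uses the "number on the forehead" idea from communication complexity (see Babai et al., 1992).

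The main additional step is in Lemmas B(ii) and C. These convert an exact relation among bounded networks into one that remains non-trivial at infinity, with no control on the activation functions.

## 6. Proofs

### 6.1. Possibility in one dimension

Let $\|f\|_*=\limsup_{|x|\to\infty}|f(x)|$.

**Lemma A.** *Let $G$ consist of bounded continuous functions. If $\chi$ is in the $\|\cdot\|_*$-closure of $S^1_G$, then the $d_\infty$-closure contains $\vec C^1$ and every continuous function in the $\|\cdot\|_*$-closure.*

**Proof.** Take $s\in S^1_G$ and $T\ge1$ with $|s-\chi|<\varepsilon$ outside $[-T,T]$. Consider
$$\frac1M\sum_{j=1}^M s(3T(Mx-j)).$$
For each $x$, at most one argument lies in $[-T,T]$. This network is therefore within $\varepsilon+(\|s\|+2)/M$ of the ramp $\min(1,\max(0,x))$. So the ramp is in the $d_\infty$-closure, and its affine copies span a dense subspace of $\vec C^1$. Finally, if $f$ is continuous, $h\in S^1_G$ and $\|f-h\|_*<\varepsilon$, then $f-h$ is uniformly within $\varepsilon$ of an element of $C^1_0$. ∎

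**Proof of Theorem 2.1(a) and of sufficiency in Theorem 2.2.** The first is the case $d=1$ of the second. List the integer combinations that tend to $+\infty$ as $\psi_1,\psi_2,\dots$, taking one from each class modulo bounded functions.

For those of logarithmic growth, the limits $t_j=\lim x\psi_j'(x)$ are positive. They are also distinct, since otherwise a difference would be unbounded and $o(\log x)$. For those of linear growth, replace $\psi_j(x)$ by $\psi_j(w_jx)$, choosing $w_j>0$ so that the positive limits $c_j=\lim\psi_j'$ are distinct. Put $c_j=0$ for the logarithmic ones, and set
$$g=\chi\cdot\Big(1+\sum_j2^{-j}\cos\psi_j\Big).$$

Work with complex coefficients and the seminorm $\|\cdot\|_*$. Translation by $b$ fixes $\chi$ and multiplies $\chi e^{\pm i\psi_j}$ by $e^{\pm ic_jb}$. The series converges absolutely. Hence the means
$$\frac1T\int_0^Te^{-icb}g(\cdot+b)\,db$$
are limits of Riemann sums, and as $T\to\infty$ they converge to the sum of the terms of frequency $c$. This isolates each linear term.

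For $c=0$, what remains is $\chi$ plus the logarithmic terms. Dilation by $e^s$ fixes $\chi$ and multiplies those terms by $e^{\pm it_js}$, so means over dilations isolate each of them.

Taking real and imaginary parts and undoing the dilations $w_j$, we find that the $\|\cdot\|_*$-closure of $S^1_g$ contains $\chi\cos\psi$ and $\chi\sin\psi$ for every integer combination $\psi$, including $0$. Here we use that bounded L-functions converge. Lemma A and the denseness of trigonometric polynomials finish the proof. ∎

**Proof of possibility in Theorem 2.1(b).** Let $u(x)$ be $e^x$ or $\max(x,0)^\alpha$, according to the case. Then $\varphi-u\circ\gamma$ converges at $+\infty$ for some increasing affine $\gamma$. For each integer $k\ge1$, there is an increasing affine $\gamma_k$ with $u\circ\gamma_k=ku$. Take
$$g_1=\cos u,\qquad g_2=\chi+\sin u.$$
The partial sums of $\sum_k k^{-1}\sin k\theta$ are uniformly bounded. Therefore
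$$\left\|\frac{\sum_{k\le K}k^{-1}g_2\circ\gamma_k}{\sum_{k\le K}k^{-1}}-\chi\right\|_*=O(1/\log K).$$
By Lemma A, the $d_\infty$-closure of $S^1_{\{g_1,g_2\}}$ contains $\vec C^1$. It then contains all $\cos(ku\circ\gamma)$ and $\sin(ku\circ\gamma)$, and hence $C^1_\varphi$. ∎

### 6.2. Relations among networks

Let $\mathrm{Aff}$ be the group of increasing affine maps of $\mathbb R$, and $\mathrm{Dil}$ the subgroup of maps $x\mapsto wx$. Both are solvable, hence amenable as discrete groups. By Følner (1955), for each finite subset $\Theta$ of either group and each $\eta>0$, there is a finite non-empty subset $\Delta$ of that group with
$$|\Theta\Delta|<(1+\eta)|\Delta|,\qquad\text{where }\Theta\Delta=\{\sigma\circ\gamma:\sigma\in\Theta,\ \gamma\in\Delta\}.\tag{1}$$

The following consequence of Taylor's formula will be used twice. Take finitely many finitely supported signed measures $\mu^0_j$ on $\mathbb R$, not all zero. Let $k\ge0$ be the least order of a non-zero moment of any of them. The integral form of the remainder gives compactly supported finite signed measures $\mu_j$ with
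$$\int u\,d\mu_j^0=\int u^{(k)}\,d\mu_j\quad\text{for all smooth }u.\tag{2}$$
Taking $u(s)=s^k$ shows that the total masses of the $\mu_j$ are not all zero.

**Lemma B.** *Let $|G|\le r$ and $h_1,\dots,h_{2r+1}\in S^1_G$.*

*(i) There is a non-zero finitely supported array $(c_{j,\sigma})$, $\sigma\in\mathrm{Aff}$, with*
$$\sum_{j,\sigma}c_{j,\sigma}\,h_j\circ\sigma=\text{constant}.\tag{3}$$

*(ii) If the $h_j$ are bounded, there are finitely many compactly supported finite signed measures $\mu_{j,w}$, $w>0$, whose total masses $m_{j,w}$ are not all zero, with*
$$\sum_{j,w}\int h_j(w(x+s))\,d\mu_{j,w}(s)=\text{constant}\quad\text{for almost every }x.\tag{4}$$

**Proof.** Up to a constant, each $h_j$ is a linear combination of functions $g(\pm\sigma(x))$, with $g\in G$ and $\sigma$ in a finite set $\Theta\subset\mathrm{Aff}$. Apply (1) with $\eta=1/(2r)$. Modulo constants, the $(2r+1)|\Delta|$ functions $h_j\circ\gamma$, $\gamma\in\Delta$, lie in a space of dimension at most $2r|\Theta\Delta|<(2r+1)|\Delta|$. This gives (3).

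Write each $\sigma$ as $x\mapsto w(x+s)$. Then (3) has the form (4), with finitely supported measures $\mu^0_{j,w}$ that are not all zero. Replace them by the measures $\mu_{j,w}$ of (2). The left side of (4) is now a bounded function whose $k$-th distributional derivative is constant. It agrees almost everywhere with a bounded polynomial, that is, with a constant. ∎

Fix a smooth compactly supported probability density $\rho$. For bounded $h_j$, put
$$H_j(t)=\int h_j(e^{t+y})\rho(y)\,dy.$$

**Lemma C.** *If $|G|\le r$ and $h_1,\dots,h_{2r+1}\in S^1_G$ are bounded, there are numbers $a_1,\dots,a_{2r+1}$, not all zero, and a number $a_0$ such that*
$$\sum_ja_j\,\frac1{|I|}\int_IH_j\longrightarrow a_0$$
*as the length and the left endpoint of the interval $I$ both tend to $+\infty$.*

**Proof.** Integrate (4) against the probability density $q_t(x)=\rho(\log x-t)/x$ on $(0,\infty)$. Since $\int|q_t'|=O(e^{-t})$, a bounded translation changes $q_t$ by $O(e^{-t})$ in $L^1$. Hence
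$$\sum_{j,w}m_{j,w}H_j(t+\log w)=\text{constant}+O(e^{-t}).$$
Apply (2) to the measures $\sum_wm_{j,w}\delta_{\log w}$. This gives an order $k$ and measures $\nu_j$ whose masses $a_j$ are not all zero. The bounded smooth function
$$V(t)=\sum_j\int H_j(t+y)\,d\nu_j(y)$$
satisfies $V^{(k)}=\text{constant}+O(e^{-t})$.

Integrating the error $k$ times from $+\infty$ shows that $V$ is a polynomial plus $O(e^{-t})$. Being bounded, $V$ converges to some $a_0$. Its average over $I$ differs from the sum in the lemma by $O(1/|I|)$. ∎

### 6.3. Impossibility in one dimension

A phase outside case (a) is of one of three kinds:

- **slow:** $x\varphi'(x)\to0$;
- **intermediate:** $x\varphi'(x)\to\infty$ and $\varphi'(x)\to0$;
- **fast:** $\varphi'(x)\to\infty$.

**Proof of Theorem 2.1(c) for slow phases.** Choose a continuous map $F=(F_1,\dots,F_{2r+1}):\mathbb T\to[-1,1]^{2r+1}$ that passes through every vertex of the cube. Suppose that $|G|\le r$, that $h_j\in S^1_G$, and that $\|h_j-\chi F_j(\varphi)\|\le\varepsilon<1$ for all $j$. Take the numbers $a_j$ from Lemma C.

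The function $t\mapsto\varphi(e^t)$ tends to infinity, while its derivative tends to zero. So $F(\varphi(e^t))$ stays arbitrarily close to any prescribed vertex on arbitrarily long and remote intervals. A vertex having the signs of the $a_j$ gives
$$a_0\ge(1-\varepsilon)\sum_{j\ge1}|a_j|>0.$$
The opposite vertex gives $a_0<0$, a contradiction. ∎

The other two kinds require an averaging lemma and a dimension count.

**Lemma D.** *Given finitely many unbounded L-functions $\psi$, there are probability densities $p_T$ such that, as $T\to\infty$, their supports move to $+\infty$, their total variations as functions tend to $0$, and $\int e^{i\psi}p_T\to0$ for each $\psi$.*

**Proof.** Let $\tau$ be the square root of the eventually smallest of the functions $x$ and $|\psi|$. It is an L-function tending to $\infty$. Eventually, $\tau'$ and each $\tau'/\psi'$ tend monotonically to $0$.

Let $p_T=\tau'$ on $\{T\le\tau\le T+1\}$ and $p_T=0$ elsewhere. Its total variation is at most twice its maximum. Integration by parts bounds $\int(\tau'/\psi')\,\psi'e^{i\psi}$ over this interval by a constant times the maximum of $|\tau'/\psi'|$ there. ∎

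Put $\mathcal A=\mathrm{Aff}$ if $\varphi$ is fast, and $\mathcal A=\mathrm{Dil}$ if $\varphi$ is intermediate.

**Lemma E.** *Let $\varphi$ be fast or intermediate, and let $\kappa>0$. Let each of $f_1,\dots,f_m$ have the form $\chi(\pm x)F(\varphi(\pm x))$, with matching signs and with $F$ a real trigonometric polynomial. Suppose that for every finite $\Lambda\subset\mathcal A$ there are probability densities $p_T$, with supports leaving every compact set and total variations tending to $0$, such that*
$$\int(f_j\circ\gamma)\,p_T\to0,\qquad\int(f_j\circ\gamma)(f_l\circ\gamma')\,p_T\to\kappa\,\delta_{jl}\,\delta_{\gamma\gamma'}\qquad(\gamma,\gamma'\in\Lambda).\tag{5}$$
*Then, whenever $|G|\le r$,*
$$\max_jd_\infty(f_j,S^1_G)^2\ge\kappa\,(1-2r/m).$$

**Proof.** Assume $m>2r$, and let $h_j\in S^1_G$ satisfy $\|h_j-f_j\|\le\varepsilon$. By a *relation* we mean a non-zero finitely supported array $(c_{j,\sigma})$, $j\le m$, $\sigma\in\mathcal A$, of the following type. In the fast case it satisfies (3). In the intermediate case it is the array of masses in an identity (4).

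Let $B$ be a maximal set of indices $j$ on which no relation is supported. By Lemma B, $|B|\le2r$. For each $l\notin B$, fix a relation $c^l$ supported on $B\cup\{l\}$. Its part with index $l$ is non-zero. Let $\Theta$ be the set of maps $\sigma$ occurring in these relations. Choose $\Delta$ by (1), and put $\Lambda=\Theta\Delta$.

Passing to a subsequence, define a square matrix indexed by $\{1,\dots,m\}\times\Lambda$:
$$M_{(j,\gamma),(j',\gamma')}=\kappa^{-1}\lim_T\int(h_j\circ\gamma)(f_{j'}\circ\gamma')\,p_T.$$
By (5) and Bessel's inequality, each row of $M-I$ has squared Euclidean norm at most $\varepsilon^2/\kappa$. On the left kernel of $M$, the matrix $M-I$ acts as minus the identity. Comparing with the Hilbert–Schmidt norm gives
$$\text{nullity of }M\le m|\Lambda|\,\varepsilon^2/\kappa.\tag{6}$$

Next, for each $l\notin B$ and $\gamma\in\Delta$,
$$\sum_{j,\sigma}c^l_{j,\sigma}\,\mathrm{Row}(j,\sigma\circ\gamma)=0.\tag{7}$$
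In the fast case, compose (3) with $\gamma$ and integrate against $(f_{j'}\circ\gamma')p_T$. The constant contributes nothing in the limit, by (5).

In the intermediate case, substitute $\gamma(x)$ for $x$ in (4) and integrate against the same function. The derivative of $f_{j'}$ vanishes at infinity, and the variation of $p_T$ tends to $0$. So bounded translations change $(f_{j'}\circ\gamma')p_T$ by $o(1)$ in $L^1$, uniformly. In the limit, each $\mu_{j,w}$ is therefore replaced by its mass, which gives (7).

These $(m-|B|)|\Delta|$ dependences among the rows are linearly independent. For $l\notin B$, only those coming from $c^l$ involve the index $l$. Order affine maps by their values at large $x$. This total order is preserved by composition on either side. So the largest map $\sigma\circ\gamma$ appearing with index $l$ in (7) is different for different $\gamma$, which proves independence.

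Now (1) and (6) give $m-2r\le m(1+\eta)\varepsilon^2/\kappa$, and $\eta>0$ is arbitrary. ∎

To verify (5), we need two facts about fast and intermediate phases.

*First, $\varphi\circ\gamma-\varphi\circ\gamma'$ is unbounded for distinct $\gamma,\gamma'\in\mathcal A$.* This follows from the mean value theorem, applied in the variable $x$ in the fast case and in $\log x$ in the intermediate case.

*Second, if $k\varphi\circ\gamma-k'\varphi\circ\gamma'$ is bounded for integers $0<k<k'$ and $\gamma,\gamma'\in\mathcal A$, then $\varphi$ falls under case (b).* To see this, put $\beta=\gamma\circ\gamma'^{-1}$ and $\lambda=k'/k>1$. Then $\varphi\circ\beta-\lambda\varphi$ is bounded, so $\beta(x)>x$ for large $x$. Either $\beta$ is a translation to the right, or $\beta(x)+b=w(x+b)$ with $w>1$. Accordingly, $u=e^{\alpha x}$ or $u=(x+b)^\alpha$ satisfies $u\circ\beta=\lambda u$ for a suitable $\alpha>0$.

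Summing a geometric series shows that $\varphi_0=\lim_j\lambda^{-j}\varphi\circ\beta^j$ exists for large $x$ and that $\varphi-\varphi_0$ is bounded. Since $\varphi/u$ is an L-function,
$$\frac{\varphi_0(x)}{u(x)}=\lim_j\frac{\varphi(\beta^jx)}{u(\beta^jx)}=\lim_{y\to\infty}\frac{\varphi(y)}{u(y)}.$$
Thus $\varphi_0=cu$ for a constant $c$, which is positive because $\varphi\to\infty$. The possibility $u=x+b$ is excluded because $\varphi$ is fast or intermediate.

**Proof of impossibility in Theorem 2.1(b).** Here $\varphi$ is fast or intermediate. Take $f_1=\chi\cos\varphi$ and $f_2=\chi\sin\varphi$, and let $f_3,f_4$ be their reflections.

Given $\Lambda$, enlarge it to be closed under $\gamma(x)\mapsto-\gamma(-x)$. Apply Lemma D to the functions $\varphi\circ\gamma$, their pairwise sums, and their differences for distinct $\gamma$. The differences are unbounded by the first fact. The densities $\frac12(p_T(x)+p_T(-x))$ then satisfy (5) with $\kappa=1/4$.

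Lemma E, with $m=4$ and $r=1$, puts some $f_j$ at distance at least $1/\sqrt8$ from $S^1_g$. Since $S^1_g$ is invariant under reflection, this holds for $f_1$ or $f_2$. ∎

**Proof of Theorem 2.1(c) for fast and intermediate phases.** Let $F$ be a Fejér mean of $\operatorname{sgn}\cos\theta$, of degree less than $K$. It has mean zero and $|F|\le1$, and its mean square $\kappa$ can be made arbitrarily close to $1$. The functions $F(K^j\theta)$, $1\le j\le m$, have disjoint spectra. Put $f_j=\chi F(K^j\varphi)$.

By the two facts, for non-zero integers $k,k'$ and $\gamma,\gamma'\in\mathcal A$, the function $k\varphi\circ\gamma+k'\varphi\circ\gamma'$ is unbounded unless $k'=-k$ and $\gamma'=\gamma$. Lemma D therefore gives (5), and Lemma E gives
$$E_r(C^1_\varphi)^2\ge\kappa(1-2r/m).$$
Let $m\to\infty$ and $\kappa\to1$. ∎

**Proof of necessity in Theorem 2.2.** If an integer combination $\psi$ is unbounded, we may change its sign so that it is a phase. Then $C^1_\psi\subset C^1_{\varphi_1,\dots,\varphi_d}$, and Theorem 2.1 applies. ∎

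### 6.4. Many dimensions

**Proof of Theorem 3.2.** Restricting to a plane, we may take $n=2$. Let $h(\mathbf x)=\sum_{j=1}^Jh_j(w_j\cdot\mathbf x)$ be Borel and uniformly within $\varepsilon$ of $\cos\varphi(|\mathbf x|)$. Choose unit vectors $v_j\perp w_j$, and put
$$h^R(\mathbf y)=h(R\mathbf y),\qquad A_ju(\mathbf y)=\frac12\int_{-1}^1u(\mathbf y+tv_j)\,dt.$$
Successive differences in the directions $v_1,\dots,v_J$ annihilate the bounded function $h^R$. Averaging over the step sizes gives
$$\prod_j(I-A_j)\,h^R=0.\tag{8}$$

Let $p$ be a smooth probability density supported in a closed disc on which no $\mathbf y\cdot v_j$ vanishes. For an integer $k\ne0$, put $s_R(\mathbf y)=e^{ik\varphi(R|\mathbf y|)}p(\mathbf y)$.

On segments in the disc parallel to $v_j$, the radius $\varrho=|\mathbf y|$ is a smooth coordinate whose derivative is bounded away from zero. For large $R$, the function $\varrho\mapsto R\varphi'(R\varrho)$ is monotone, and it tends to infinity uniformly. Integration by parts shows that the integrals of $s_R$ over these segments tend uniformly to $0$. Hence $\int s_R\to0$, and $A_js_R\to0$ in $L^1$.

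The $A_j$ are commuting, symmetric contractions of $L^1$. Pairing (8) with $s_R$ and expanding the product therefore gives $\int h^Rs_R\to0$.

Thus, under $p$, the variable $\varphi(R|\mathbf y|)$ becomes equidistributed modulo $2\pi$. Also, $h^R$ becomes orthogonal to $\cos^{2l+1}\varphi(R|\mathbf y|)$ for each $l$. Pairing the approximation error with this function gives
$$\int_{\mathbb T}\cos^{2l+2}\theta\,d\theta\le\varepsilon\int_{\mathbb T}|\cos\theta|^{2l+1}\,d\theta.$$
Letting $l\to\infty$ yields $\varepsilon\ge1$. ∎

**Lemma F.** *Let $n\ge2$. Let $\psi$ be real and smooth on $[0,\infty)$, constant near $0$, with $y\psi'(y)\to c\in\mathbb R$. Up to a continuous function vanishing at infinity, $e^{i\psi(|\mathbf x|)}$ is a uniform limit of complex linear combinations of the functions $e^{i\psi(|w\cdot\mathbf x|)}$.*

**Proof.** Let $\nu$ be the uniform probability measure on the unit sphere, and put $U(\mathbf x)=\int e^{i\psi(|w\cdot\mathbf x|)}\,d\nu(w)$.

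Suppose that $\delta<1/2$, $|w-w'|\le\delta^2$ and $|w\cdot\mathbf x|\ge\delta|\mathbf x|$. Then the integrands at $w$ and $w'$ differ by at most $2\delta\sup|y\psi'(y)|$. The measure of the remaining $w$ tends to $0$ with $\delta$, uniformly in $\mathbf x$. So Riemann sums converge uniformly to $U$.

By rotation invariance and dominated convergence, as $|\mathbf x|\to\infty$,
$$e^{-i\psi(|\mathbf x|)}U(\mathbf x)\to\int|w_1|^{ic}\,d\nu(w)=\frac{\Gamma(n/2)\,\Gamma((1+ic)/2)}{\sqrt\pi\,\Gamma((n+ic)/2)}\ne0.\qquad∎$$

**Proof of Theorem 3.1.** Suppose that $\varphi(x)/\log x$ has a finite positive limit, and take $g$ from Theorem 2.1(a). The closure of $S^1_g$ contains $\vec C^1$ and, using reflections, the real and imaginary parts of each $e^{ik\varphi(|y|)}$.

Whenever the closure of $S^1_g$ contains $\vec C^1$, the closure of $S^n_g$ contains $C^n_0$ (Chen et al., 1995, Theorem 2; Stinchcombe, 1999, Theorem 3.1′). Lemma F now supplies all $\cos k\varphi(|\mathbf x|)$ and $\sin k\varphi(|\mathbf x|)$, and denseness follows.

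If $\varphi(x)/\log x\to\infty$, apply Theorem 3.2. If $\varphi(x)/\log x\to0$, restrict the targets $F_j(\varphi(|\mathbf x|))$ and their approximants to a line through the origin. The proof for slow phases applies, because it uses only boundedness and the values of the targets at large positive arguments. ∎

### 6.5. Many layers

**Proof of Theorem 4.1.** For bounded, continuous, non-constant $g$, let $\mathcal B^n_g$ be the closed unital algebra generated by the units $g(w\cdot\mathbf x+b)$. It is closed under composition with continuous functions and under affine substitutions.

The closure of $S^n_{g,2}$ contains $\mathcal B^n_g$, as in Stinchcombe's Theorem 5.1. Indeed, finitely many units take their joint values in a compact cube, and SLFF networks based on a bounded, continuous, non-constant $g$ approximate every continuous function on that cube (Hornik, 1991). Below, algebras are complexified when convenient.

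*The case $n=1$.* Take a continuous $g$ with $g(0)=-2$ and with $g(x)=\cos\varphi(x)$ and $g(-x)=3+\sin\varphi(x)$ for large $x$. The function $(-1-g)_+$ is non-zero and compactly supported, so $C^1_0\subset\mathcal B^1_g$ by the Stone–Weierstrass theorem. The function $1-\chi\circ(g-1)$ equals $\chi$ outside a compact set. Multiplying it by $g(x)$ and by $g(-x)-3$ gives $\chi\cos\varphi$ and $\chi\sin\varphi$ modulo $C^1_0$. Hence $C^1_\varphi\subset\mathcal B^1_g$.

Now let $n\ge2$. Clearly (ii) implies (i). The powers $(w\cdot\mathbf x)^{2j}$ span the homogeneous polynomials of degree $2j$. Consequently, for every real polynomial $P$,
$$e^{iP(|\mathbf x|^2)}\text{ is a constant times a finite product of functions }e^{i\lambda(w\cdot\mathbf x)^{2j}},\quad1\le j\le\deg P.\tag{9}$$

*(iii) implies (ii).* For large $y$, write $\varphi(y)=P(y^2)+\psi(y)$, with $\psi$ as in Lemma F. Let $u_1,\dots,u_J$ be the real and imaginary parts of $e^{i\psi(y)}$ and of the functions $e^{iy^{2j}}$, $1\le j\le\deg P$. Put $\delta=1/(J+1)$ and $I=[0,\delta/2]+\mathbb Z$. Let $B$ be the $1$-periodic tent function of height $1$ with support $I$. For $y\ge1$, define
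$$g(y)=\begin{cases}1+B(\log y),&\log y\in I,\\ u_l(e^{-l\delta}y),&\log y\in I+l\delta,\quad1\le l\le J.\end{cases}$$
Set $g(0)=-2$, interpolate linearly in the gaps, and extend evenly.

As before, $C_0^1\subset\mathcal B^1_g$, so we may work modulo $C^1_0$. We have $(g-1)_+=B(\log|y|)$, and the translates of $B$ separate the points of $\mathbb R/\mathbb Z$. Thus $\mathcal B^1_g$ contains $\zeta(\log|y|)$ for every $\zeta\in C(\mathbb R/\mathbb Z)$.

Let $\zeta$ and $\tilde\zeta$ be real and supported in an arc of length $\delta/4$, with $\tilde\zeta=1$ on the support of $\zeta$. For $s$ in a non-degenerate interval, translation by $s$ moves this arc into $I$. For these $s$, all $l$ and large $|y|$,
$$\tilde\zeta(\log|y|)\,g(e^{s+l\delta}y)=\tilde\zeta(\log|y|)\,u_l(e^s|y|).$$
Since $\psi(e^sy)-\psi(y)$ converges, the algebra contains $\zeta(\log|y|)e^{i\psi(|y|)}$. It also contains $\tilde\zeta(\log|y|)e^{i\lambda y^{2j}}$ for $\lambda$ in an interval. Products with conjugates give all small $\lambda$. Taking powers and multiplying by $\zeta(\log|y|)$ gives $\zeta(\log|y|)e^{i\lambda y^{2j}}$ for all real $\lambda$.

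A partition of unity on $\mathbb R/\mathbb Z$ removes the factor $\zeta$. Finally, $\mathcal B^n_g$ contains $u(w\cdot\mathbf x)$ for each $u\in\mathcal B^1_g$, and so it contains $C^n_0$. By (9) and Lemma F, it contains $e^{i\varphi(|\mathbf x|)}$, and hence $C^n_\varphi$.

*(i) implies (iii).* Suppose that (i) holds and (iii) fails, and restrict to a plane. Let $\mathcal R$ be the closed algebra generated by all bounded ridge functions. Every network in (i) lies in $\mathcal R$, so $e^{i\varphi(|\mathbf x|)}\in\mathcal R$.

If $\varphi(y)/y^{2j}$ has a finite non-zero limit for some integer $j\ge1$, subtract the corresponding multiple of $y^{2j}$, and repeat. The exponent decreases at each step, so the process stops. After a change of sign if necessary, the remainder is a phase $\psi$ with $\psi(y)/\log y\to\infty$. By (9), $\cos\psi(|\mathbf x|)\in\mathcal R$.

Approximate this function by a polynomial in bounded ridge functions, and round the ridge functions. This gives
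$$h(\mathbf x)=\Psi\big(q_1(w_1\cdot\mathbf x),\dots,q_J(w_J\cdot\mathbf x)\big),\qquad\|h-\cos\psi(|\cdot|)\|<1/2,$$
where each $q_j$ takes at most $Q$ values, for some $Q\ge2$.

Fix an integer $L>J\log_2Q$ and vectors $v_j\perp w_j$ of length $L^j$. The points $\mathbf p_k=\sum_jk_jv_j$, $k\in\{0,\dots,L-1\}^J$, are distinct. Let $\alpha=\lim y\psi'(y)/\psi(y)\in[0,\infty]$. Choose $\mathbf x_0$ so that the radii $\varrho_k=|\mathbf x_0+\mathbf p_k|$ are positive and distinct. If $\alpha$ is finite, require also that the following numbers be linearly independent over $\mathbb Q$:

- the $\varrho_k^\alpha$, if $\alpha\notin\{0,2,4,\dots\}$;
- the $\varrho_k^\alpha\log\varrho_k$, if $\alpha\in\{0,2,4,\dots\}$.

Almost every $\mathbf x_0$ will do. As a function of $\mathbf x_0$, the $k$-th number is analytic except at $-\mathbf p_k$, where it has no smooth extension. So no non-trivial combination vanishes identically, and each has a null zero set.

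We claim that every non-trivial integer combination $D(R)=\sum_km_k\psi(\varrho_kR)$ is unbounded. If $\alpha=\infty$, the term with the largest radius dominates. If $\alpha$ is finite and not an even integer, then $D(R)/\psi(R)\to\sum_km_k\varrho_k^\alpha\ne0$.

If $\alpha\in\{0,2,4,\dots\}$, put $\ell(y)=\psi(y)/y^\alpha$ and $a(y)=y\ell'(y)$. Then $a=o(\ell)$ and $\ell=y^{o(1)}$. By the construction of $\psi$, the function $\ell$ tends to $0$ or $\infty$.

The limit of $ya'/a$ equals that of $\log|a|/\log y$, so it is at most $0$. If it were negative, $\ell$ would converge at a power rate, contrary to the properties just listed. Thus $ya'/a\to0$, which gives $\ell(\varrho R)-\ell(R)=a(R)(\log\varrho+o(1))$. Therefore
$$D(R)=\psi(R)\sum_km_k\varrho_k^\alpha+R^\alpha a(R)\Big(\sum_km_k\varrho_k^\alpha\log\varrho_k+o(1)\Big).$$
If the first sum is non-zero, the first term dominates. Otherwise the second term is unbounded, because $R^\alpha|a(R)|\to\infty$. For $\alpha>0$ this follows from $|a|=R^{o(1)}$, and for $\alpha=0$ it follows from $\psi(R)/\log R\to\infty$. The claim is proved.

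It follows that the vectors $(\psi(\varrho_kR))_k$, $R>0$, are dense in the torus $\mathbb T^{L^J}$. Otherwise some real trigonometric polynomial with positive mean would be negative at all of them, contradicting Lemma D.

Hence, as $R$ varies, $h$ displays all $2^{L^J}$ sign patterns on the points $R(\mathbf x_0+\mathbf p_k)$. But the value of $q_j$ at these points does not depend on $k_j$. So there are at most $Q^{JL^{J-1}}<2^{L^J}$ patterns, a contradiction. ∎

## References

Babai, L., Nisan, N., & Szegedy, M. (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *Journal of Computer and System Sciences, 45*, 204–232.

Boshernitzan, M. (1994). Uniform distribution and Hardy fields. *Journal d'Analyse Mathématique, 62*, 225–240.

Cheeger, J., & Gromov, M. (1986). $L_2$-cohomology and group cohomology. *Topology, 25*, 189–215.

Chen, T.-P., Chen, H., & Liu, R.-W. (1995). Approximation capability in $C(\bar{\mathbb R}^n)$ by multilayer feedforward networks and related problems. *IEEE Transactions on Neural Networks, 6*, 25–30.

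Følner, E. (1955). On groups with full Banach mean value. *Mathematica Scandinavica, 3*, 243–254.

Guliyev, N. J., & Ismailov, V. E. (2016). A single hidden layer feedforward network with only one neuron in the hidden layer can approximate any univariate function. *Neural Computation, 28*, 1289–1304.

Hardy, G. H. (1910). *Orders of infinity.* Cambridge: Cambridge University Press.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks, 4*, 251–257.

Ito, Y. (1992). Approximation of continuous functions on $\mathbb R^d$ by linear combinations of shifted rotations of a sigmoid function with and without scaling. *Neural Networks, 5*, 105–115.

Laczkovich, M. (2021). A superposition theorem of Kolmogorov type for bounded continuous functions. arXiv:2104.13696.

Laczkovich, M., & Ruzsa, I. Z. (2000). Elementary and integral-elementary functions. *Illinois Journal of Mathematics, 44*(1).

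Maiorov, V., & Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing, 25*, 81–91.

Neufeld, A., & Schmocker, P. (2024). Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759.

Pinkus, A. (2015). *Ridge functions.* Cambridge: Cambridge University Press.

Stinchcombe, M. B. (1999). Neural network approximation of continuous functionals and continuous functions on compactifications. *Neural Networks, 12*, 467–477.

Tamari, D. (1954). A refined classification of semi-groups leading to generalised polynomial rings with a generalised degree concept. *Proceedings of the International Congress of Mathematicians*, Amsterdam.

van Nuland, T. D. H. (2024). Noncompact uniform universal approximation. *Neural Networks, 173*, 106181.

Wang, M.-X., & Qu, Y. (2019). Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293.
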